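# Quantum versus thermal annealing on self-affine random landscapes: the convergence exponents cross at $H=2/3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum and classical annealing are compared on a Gaussian self-affine potential with Hurst exponent $0<H<1$, on a torus of any fixed dimension. We measure performance by the mean residual energy of one run of duration $\tau$. Its convergence exponent is the supremum of the $\gamma$ for which it is $O(\exp[-(\ln\tau)^\gamma])$. We prove three results for almost every landscape. Real-time Schrödinger annealing has exponent $2H/(2+H)$, for any slow monotone schedule chosen independently of the landscape. Fokker–Planck annealing with the best monotone stepwise cooling has exponent $1/2$. Imaginary-time annealing with a slow schedule converges at least as a power of $\tau$. Thus for $H>2/3$ real-time quantum annealing beats every such cooling schedule at all large $\tau$. For $H<2/3$ thermal annealing has the better exponent and wins at arbitrarily large values of $\tau$.

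## I. Introduction

Classical annealing (CA) searches for the minimum of a potential by slowly removing thermal noise [1]. Quantum annealing (QA) slowly removes kinetic energy instead [2]. In both cases the basic quantity is the residual energy $\epsilon(\tau)$, the mean excess over the minimum after a run of duration $\tau$. One would like to tell from the landscape which method makes it decay faster.

Stella, Santoro and Tosatti [3] approached this question by comparing Schrödinger and Fokker–Planck evolution in simple potentials. They observed that QA can be misled by a wide valley lying slightly above a narrow one. They expected disorder to destroy the power laws found in their examples. They also suggested that real-time (RT) and imaginary-time (IT) evolution often have the same asymptotics.

Later simulations found power laws for QA in other multi-well potentials [4,5], and the agreement of RT and IT was derived in the adiabatic regime [6]. For disordered systems the main ideas are two scaling pictures. One is the Huse–Fisher picture of nearly degenerate two-level systems [7]. The other is a cascade of Landau–Zener crossings [8,9]. Studies of random Ising models support logarithmic RT laws and a much faster IT decay [10–12].

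Two works on fractal landscapes are closest to ours. Sorkin [13] proved that CA converges as a power law under certain fractal hypotheses. Knysh [14] reduced a Hopfield model to a particle on a ring in a self-similar random potential, and found tunneling bottlenecks spread uniformly over logarithmic scales. He proposed the density of bottlenecks as a way to decide between QA and CA, and left the comparison open.

Here we carry out such a comparison rigorously for the standard Gaussian family of self-affine landscapes. These have competing minima on all scales. We treat the continuum equations directly, with no two-level or tight-binding approximation. Both convergence rates lie between a logarithm and a power law, and their exponents cross at $H=2/3$ in every dimension. The same landscapes give fixed potentials in which RT and IT have different asymptotics, without a thermodynamic limit.

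Section II states the results. Section III studies nearly degenerate valleys. Sections IV and V treat the quantum and classical dynamics, and Sec. VI lists what remains open. Four technical lemmas are proved in the Appendices.

## II. Three dynamics on a self-affine landscape: statement of the problem

Fix $d\ge1$ and $0<H<1$. On $\mathbb T=\mathbb R^d/\mathbb Z^d$ let

$$V(x)=\sum_{k\in\mathbb Z^d\setminus\{0\}}|k|^{-H-d/2}\big(\xi_k\cos2\pi k\cdot x+\xi_k'\sin2\pi k\cdot x\big),$$

with independent standard Gaussian coefficients. Over a distance $r$ the potential varies by about $r^H$. The case $d=1$, $H=1/2$ is the Brownian (Sinai) landscape on a ring. Write $V_*=\min V$ and $U=V-V_*$.

**Quantum annealing.** Let $\mathcal H(\Gamma)=-\Gamma\nabla^2+U$. Start in the ground state at a fixed $\Gamma_0>0$ and solve

$$i\partial_t\psi=\mathcal H(\Gamma(t))\psi\quad\text{(RT)},\qquad -\partial_t\psi=\mathcal H(\Gamma(t))\psi\quad\text{(IT)}.$$

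The residual energy is $\int U|\psi(\tau)|^2/\int|\psi(\tau)|^2$.

A *slow schedule* assigns to each $\tau$ a nonrandom, continuous, nonincreasing function $\Gamma(t)$, with $\Gamma(0)=\Gamma_0$ and $\Gamma(\tau)=0$. It is positive and $C^2$ on $[0,\tau)$. For some fixed $a\in(0,1)$ and all large $\tau$, it satisfies

$$\sup_I|\dot\Gamma|+\int_I|\ddot\Gamma|\,dt\le\tau^{-a},\qquad I=\{t:\Gamma(t)\ge\tau^{-a}\}.\tag{1}$$

This includes all the schedules $\Gamma_0(1-t/\tau)^\alpha$, $\alpha>0$, of Ref. [3].

**Classical annealing.** Let $\pi_T=e^{-U/T}/Z_T$ be the Boltzmann density. Start from $\pi_{T_0}$, with $T_0$ fixed, and solve the Fokker–Planck equation with unit friction,

$$\partial_tP=T\,\mathrm{div}\big(e^{-U/T}\nabla(e^{U/T}P)\big).$$

At fixed $T$ this means that $P/\pi_T$ evolves by the Markov semigroup of the form $T\int|\nabla u|^2\pi_T$. This definition needs no derivative of $V$.

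A *cooling schedule* is any nonincreasing step function $T:[0,\tau]\to(0,T_0]$. It may have any finite number of steps and may depend on $V$. The residual energy is $\int UP(\tau)$. The *geometric schedule* spends time $\tau/J$ at each of the temperatures $2^{-k}T_0$, $1\le k\le J=\lceil\ln\tau\rceil$.

Throughout,

$$\beta=\frac{2H}{2+H}.$$

The positive constants $c,C$ are nonrandom and may change from line to line. In almost sure statements, the meaning of "large $\tau$" depends on $V$.

**Theorem 1 (real time).** *Fix a slow schedule.*

*(a) For large $\tau$ and $C\ln\ln\tau\le u\le c(\ln\tau)^\beta$,*

$$\frac{c\,u}{(\ln\tau)^\beta}\le\mathbb P\big(\epsilon_{RT}(\tau)\ge e^{-u}\big)\le\frac{C\,u}{(\ln\tau)^\beta}.$$

*(b) Almost surely, $\epsilon_{RT}(\tau)\le\exp[-c(\ln\tau)^\beta/(\ln\ln\tau)^2]$ for all large $\tau$.*

*(c) For any fixed sequence $\tau_j\to\infty$, almost surely $\epsilon_{RT}(\tau_j)\ge\exp[-(\ln\tau_j)^\beta]$ for infinitely many $j$.*

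**Theorem 2 (thermal).** *Almost surely, for all large $\tau$, every cooling schedule has*

$$\epsilon_{CA}(\tau)\ge\exp\big[-C(\ln\tau)^{1/2}(\ln\ln\tau)^3\big],$$

*and the geometric schedule has*

$$\epsilon_{CA}(\tau)\le\exp\big[-c(\ln\tau)^{1/2}/(\ln\ln\tau)^2\big].$$

**Theorem 3 (imaginary time).** *For a slow schedule, almost surely $\epsilon_{IT}(\tau)\le\tau^{-c}$ for all large $\tau$.*

The convergence exponent is $\gamma=\liminf_{\tau\to\infty}\ln\ln(1/\epsilon)/\ln\ln\tau$. The theorems give, almost surely,

$$\gamma_{RT}=\frac{2H}{2+H},\qquad\gamma_{CA}^{\rm best}=\frac12,\qquad\gamma_{IT}\ge1.$$

If $H>2/3$, RT annealing beats every cooling schedule at all large $\tau$, even a schedule tuned to the landscape. If $H<2/3$, geometric cooling almost surely wins at arbitrarily large values of $\tau$. It also wins at each large $\tau$ with probability bounded away from zero.

Taking $u=C\ln\ln\tau$ in Theorem 1(a), and using Cauchy–Schwarz, gives $(\ln\tau)^{-C}\le\mathbb E\,\epsilon_{RT}\le(\ln\tau)^{-c}$. So a logarithm of the kind anticipated in Ref. [3] does appear here, once the disorder is averaged.

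### A warm-up: where the exponents come from

This subsection is heuristic and is not used in the proofs.

At distance $r$ from the minimum, barriers have height about $r^H$. A rival valley with splitting below $\eta r^H$ occurs there with probability about $\eta$ (compare Ref. [15] for the Brownian case). The first such rival therefore appears after about $1/\eta$ dyadic scales, where energies are of size $e^{-c/\eta}$.

A quantum state of width $\ell$ has $\Gamma\approx\ell^{2+H}$ and zero-point energy about $\ell^H$. It can prefer the rival when $\eta\approx(\ell/r)^H$. Tunneling back has action $(r/\ell)^{1+H/2}$, and fails when this exceeds $\ln\tau$. Hence $1/\eta\approx(\ln\tau)^\beta$.

Thermal hopping stops at $T\approx r^H/\ln\tau$, leaving a weight $e^{-\eta\ln\tau}$ in the rival. The product $e^{-c/\eta}e^{-\eta\ln\tau}$ is largest when $1/\eta\approx(\ln\tau)^{1/2}$.

The number of scales involved is itself a power of $\ln\tau$. The logarithmic factor in the modulus of continuity of $V$ would therefore change the exponents. We need estimates at the random minimizer that are free of this factor.

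## III. Nearly degenerate valleys

Distances in $\mathbb T$ are measured in the maximum norm. Thus $B(x,r)$ is an open cube, equal to $\mathbb T$ if $r>1/2$. Landscapes that differ by a constant are identified.

We use the following standard Gaussian facts [16–18].

- The minimizer $x_*$ is almost surely unique.
- Dudley's bound gives $\mathbb E(\mathrm{osc}_{B(x,r)}V)^2\le Cr^{2H}$.
- The seminorm $[V]=\sup_{x\ne y}|V(x)-V(y)|\big/\big(|x-y|^H\ln^{1/2}(1/|x-y|)\big)$ is finite and has a Gaussian tail.
- The Cameron–Martin norm is $\|g\|_*^2=c\sum_k|k|^{2H+d}|\hat g(k)|^2$. For smooth $g$, the variable $X(g)=\langle g,V\rangle_*$ is Gaussian with variance $\|g\|_*^2$, and

$$\mathbb P(\mathcal A+g)=\mathbb E\big[1_{\mathcal A}\,e^{-X(g)-\|g\|_*^2/2}\big].\tag{2}$$

Put $r_n=2^{-n}$ and

$$\omega(r)=r^H+\sup_{B(x_*,r)}U,\qquad D(r)=\inf_{\mathbb T\setminus B(x_*,r)}U,\qquad\kappa_n=\omega(r_n)/r_n^H,$$

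with $\inf\emptyset=\infty$. The function $\omega$ bounds the barriers near the minimum, and $D$ measures the best distant rival.

Let $z_n$ be the center of the dyadic cell of side $r_n/8$ that contains $x_*$. For $f\in C_c^\infty(\mathbb R^d)$, let $f_n$ be the periodization of $r_n^Hf((\cdot-z_n)/r_n)$.

**Lemma 1.** *There is a constant $C_f$ such that $\|f_n\|_*\le C_f$ and, for $N\ge1$, the sum $S_N=\sum_{n=0}^N\big(\kappa_n^2+X(f_n)^2\big)$ satisfies $\mathbb ES_N\le C_fN$ and $\mathbb P(S_N>C_fN)\le e^{-N}$.*

The proof is in Appendix A.

### A. Rivals are rare

Fix $\varphi\in C_c^\infty(B(0,1/2))$ with $0\le\varphi\le1$ and $\varphi=1$ on $B(0,1/4)$. Write $X_n=X(\varphi_n)$. The bump $\varphi_n$ is constant on $B(x_*,r_n/8)$ and vanishes outside $B(x_*,r_n)$.

**Lemma 2.** *Let $n\ge1$. Let $W(V)\ge0$ be measurable, with $u\mapsto W(V-u\varphi_n)$ being $b$-Lipschitz on $u\ge0$. Then, for $\alpha>0$,*

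$$\mathbb P\big(D(r_n)<\alpha r_n^HW\big)\le\alpha\big(\mathbb E[W|X_n|]+b\big).$$

*Proof.* Fix a cell and its bump $g$. Write $V=V^\perp-ug$, where $u$ is Gaussian and independent of $V^\perp$. Its density $p$ satisfies $p'=X(g)p$.

Fix $V^\perp$. The values of $u$ for which the minimizer is unique and lies in the cell form a half-line, starting at some $u_0$. On this half-line $x_*$ is constant and $D(r_n)=r_n^H(u-u_1)$, with $u_1\le u_0$.

The function $F=\min\{(u-u_1)/\alpha,\,W\}$ is nonnegative there, and

$$F'\ge\alpha^{-1}1\{D(r_n)<\alpha r_n^HW\}-b.$$

Integration by parts gives $\int_{u_0}^\infty F'p\le\int_{u_0}^\infty W|X(g)|\,p$. Now average over $V^\perp$ and sum over cells. ∎

From now on $m$ is a large integer, and

$$M=2^m,\qquad\eta=M^{-H},\qquad A=M^{1+H/2}.$$

Note that $\eta=A^{-\beta}$. Call $V$ *$\Lambda$-regular above $s$* if

$$D(\rho)\ge\Lambda\big[\omega(2\rho/M)+\eta\,\omega(2\rho)\big]\qquad\text{for all }\rho\ge s.$$

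A violation at some $\rho\in[r_n,2r_n]$ implies $D(r_n)<4\Lambda\eta r_n^HW$, with $W=\kappa_{n+m-2}+\kappa_{n-2}$. This $W$ has $b\le C$, because the $H$-Hölder seminorm of $\varphi_n$ is bounded. Sum Lemma 2 over $1\le n\le N$, and use Cauchy–Schwarz, Lemma 1 and $\kappa_{-1}\le\kappa_0$. The result is

$$\mathbb P(V\text{ is not }\Lambda\text{-regular above }r_N)\le C\Lambda\eta(N+m).\tag{3}$$

### B. Rivals do occur

We insert a rival valley by hand and count preimages. This is the multivalued map argument familiar from percolation theory.

Fix $\theta\in(0,1/4]$. Fix also $w\in C_c^\infty(B(0,3))$ with $0\le w\le1$, equal to $0$ for $|x|\le1/2$ and to $1$ for $1\le|x|\le2$. Let $N$ be large and $N/2\le n\le N$. Put $r=r_n$ and $y_0=z_n+4re_1$, and define

$$V_\delta=V+r^Hw\Big(\frac{\cdot-y_0}{r}\Big)-\delta\,r^H\varphi\Big(\frac{\cdot-y_0}{\theta r}\Big).\tag{4}$$

This raises a wall on the shell $\Sigma=\{r\le|x-y_0|\le2r\}$ and digs a pit inside it. The potential is unchanged on $B(x_*,r/2)$ and outside $B(x_*,8r)$.

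Fix an integer $0\le q\le2N$. Call $n$ *tame* if:

- $\kappa_{n-4}\le L_0$;
- the two bumps in (4), taken with $\delta=1$, have $|X|\le L_1$;
- $|X_{n+q}|\le L_1$.

By Lemma 1 we can choose $L_0=L_0(d,H)$ and $L_1=L_1(d,H,\theta)$, independent of $q$, so that at least $N/4$ indices are tame outside an event of probability $Ce^{-N}$.

Let $v$ be the minimum of $V_\delta$ on $\overline B(y_0,\theta r)$, and let $1\le L\le1/(2\eta)$. Call $(V,\delta)$ *admissible* at scale $n$ if $n$ is tame, $0\le\delta\le16L_0+1$, and

$$L\eta r^H\le V_*-v\le2L\eta r^H.$$

Let $\nu_n$ be the restriction of $\mathbb P\otimes d\delta$ to the admissible pairs.

**Lemma 3.** *For every event $\mathcal B$,*

$$\sum_n\nu_n(V\in\mathcal B)\ge\tfrac14L\eta N\big(\mathbb P(\mathcal B)-Ce^{-N}\big),\qquad\nu_n(V_\delta\in\mathcal B)\le C_0\,\mathbb P(\mathcal B).$$

*The constant $C_0$ is independent of $L$, $q$, $m$ and $N$.*

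*Proof.* As a function of $\delta$, the difference $v-V_*$ is $r^H$-Lipschitz. It is nonnegative at $\delta=0$, and is at most $(16L_0-\delta)r^H$ if $n$ is tame. So for tame $n$ the admissible $\delta$ have measure at least $L\eta$. This proves the first bound.

For fixed $\delta$ and $z_n$, the map $V\mapsto V_\delta$ is a deterministic shift. On tame landscapes its density in (2) is bounded below. Every minimizer of the image lies within $5r$ of $z_n$, so each image comes from boundedly many values of $z_n$. Sum over $z_n$ and integrate over $\delta$. ∎

Say that $V$ has a *double well at scale $r$* if, for some $y_0$:

- $U\ge r^H/2$ on the shell $\Sigma$ around $y_0$;
- the minima of $V$ over $\overline B(y_0,2r)$ and over $\mathbb T\setminus B(y_0,r)$ differ by an amount $\Delta\in[\eta r^H/2,\,3\eta r^H]$.

**Lemma 4.** *The probability that there is no double well at any scale $r_n$, $N/2\le n\le N$, is at most $Cm/(\eta N)+Ce^{-N}$.*

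*Proof.* Let $\mathcal B$ be this event. Take $L=1$, $\theta=1/4$ and $q=0$. Call a double well *strict* if $U\ge r^H$ on $\Sigma$ and $\eta r^H\le\Delta\le2\eta r^H$. A strict double well remains a double well under any perturbation of sup norm at most $\eta r^H/4$.

Let $\mathcal A_n$ be the set of landscapes that have a strict double well at scale $r_n$ and lie within $Cr_n^H$ of $\mathcal B$. It contains $V_\delta$ for every pair admissible at scale $n$ with $V\in\mathcal B$.

If $n-n'\ge m+C$, then $\mathcal A_n$ and $\mathcal A_{n'}$ are disjoint. Otherwise some member of $\mathcal B$ would have a double well at scale $r_{n'}$. Hence $\sum_n\mathbb P(\mathcal A_n)\le m+C$, and Lemma 3 finishes the proof. ∎

## IV. Schrödinger annealing

The RT solution lies in the Sobolev space $W^{2,2}$ for $t<\tau$, and is $L^2$-continuous up to $t=\tau$. Its energy obeys

$$\frac{d}{dt}\langle\mathcal H\rangle=\dot\Gamma\,\|\nabla\psi\|^2\le0.\tag{5}$$

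We need three deterministic lemmas, proved in Appendix B.

**Lemma 5 (gap).** *Let $W$ be continuous, and let $\lambda_0<\lambda_1$ be the two lowest eigenvalues of $-\Gamma\nabla^2+W$. Let $B=B(z,\rho)$, $E>0$ and $A'\ge1$. Suppose that:*

1. *$-\Gamma\nabla^2+W\ge E\,1_{\mathbb T\setminus B}$ as quadratic forms;*
2. *$\lambda_0\le E/40$;*
3. *$\rho^2|W-\lambda_0|\le A'^2\,\Gamma$ on $B(z,2\rho)$.*

*Then the ground state has mass at least $39/40$ in $B$, and $\lambda_1-\lambda_0\ge\min\{E/40,\ c\,\Gamma\rho^{-2}e^{-CA'}\}$.*

**Lemma 6 (adiabaticity).** *Let the schedule be slow, $\tau$ large, $[V]\le\ln\tau$ and $\tau^{-a/20}\le\Gamma'\le\Gamma_0$. Suppose the gap is at least $\tau^{-a/6}$ on $[\Gamma',\Gamma_0]$. Then, when $\Gamma(t)=\Gamma'$, the RT state is within $\tau^{-a/3}$ of a normalized ground state.*

For a shell $\Sigma$, let $\chi$ be a smooth cutoff with $0\le\chi\le1$ and $|\nabla\chi|\le C/r$. It equals $1$ on $B(y_0,1.4r)$ and $0$ outside $B(y_0,1.6r)$. Put

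$$\zeta(\Gamma)=C(1+[V])\,l^H\ln^{1/2}(1/l),\qquad l=\Gamma^{1/(2+H)}.$$

**Lemma 7 (confinement).** *There is a constant $C_2=C_2(d)$ such that the following holds for large $\tau$. Suppose $U\ge r^H$ on $\Sigma$, where $1/\tau\le r\le1/8$. Suppose $\Gamma_2=\Gamma(t_2)>0$ satisfies $\Gamma_2\le r^{2+H}/(C_2\ln\tau)^2$ and $\zeta(\Gamma_2)\le r^H$. Then a normalized RT solution with energy $E$ at time $t_2$ obeys*

$$\big|\langle\chi\rangle_\tau-\langle\chi\rangle_{t_2}\big|\le C\Big(\frac{E+\zeta(\Gamma_2)}{r^H}\Big)^{1/2}+\frac1\tau.$$

### A. Regular landscapes are annealed adiabatically

Let $h(\rho)=\rho\,\omega(2\rho)^{1/2}$. This is an increasing bijection of $(0,\infty)$. Given $\Gamma$, define $l$ and $\rho$ by $h(l)=\sqrt\Gamma$ and $h(\rho)=A\sqrt\Gamma$. A trial function on $B(x_*,l)$ gives $\lambda_0\le C\omega(2l)$. Moreover,

$$\omega(2l)\le\max\{\omega(2\rho/M),\ \eta\,\omega(2\rho)\}.$$

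This is clear if $l\le\rho/M$. Otherwise $\omega(2l)=\rho^2\omega(2\rho)/(Al)^2\le\eta\,\omega(2\rho)$.

Suppose now that $V$ is $\Lambda_0$-regular above $s$, where $\Lambda_0\ge1$ is a large constant. For $\rho\ge s$, Lemma 5 applies to $U$ with $B=B(x_*,\rho)$, $E=\Lambda_0\omega(2l)$ and $A'=CA$. Since $\omega(2l)\ge\Gamma/\rho^2\ge s^H/A^2$, we obtain

$$\lambda_1-\lambda_0\ge c\,s^He^{-C_*A}\qquad\text{for all }\Gamma\ge h(s)^2/A^2.\tag{6}$$

We take $C_*\ge1$ at least as large as the exponent constant in Lemma 5. For the rest of this section, $m$ is the largest integer with $C_*A\le(a/7)\ln\tau$. Then

$$A\asymp\ln\tau,\qquad\eta\asymp(\ln\tau)^{-\beta},\qquad m\asymp\ln\ln\tau.$$

We only use $N\le C/\eta$, so every fixed power of $r_{N+m}$ is $\tau^{-o(1)}$.

Take $s=r_N$ and assume $[V]\le\ln\tau$. By (6) and Lemma 6, the state follows the ground state down to $\Gamma=h(s)^2/A^2$. There the ground energy is at most $C\omega(2s)$. Applying (5) to the evolution of that ground state gives

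$$\epsilon_{RT}\le C\omega(2r_N)+C[V]\,\tau^{-2a/3}<2^{-NH/2},\qquad C\ln\ln\tau\le N\le C/\eta.\tag{7}$$

Together with (3) and the Gaussian tail of $[V]$, this proves the upper bound in Theorem 1(a).

For $N=\lfloor1/(\eta m^2)\rfloor$, the probabilities in (3) are summable in $m$. The Borel–Cantelli lemma and (7) then prove Theorem 1(b).

### B. A wide false valley traps the particle

The lower bounds come from planting a version of the asymmetric double well of Ref. [3] in the random landscape.

**Proposition 8.** *Let $\mathcal K$ be a set of landscapes that is compact in the sup norm, has positive probability, and on which $[V]$ is bounded. There are constants $c_1,C>0$, depending on $\mathcal K$, such that for large $\tau$ and $m\le N\le c_1/\eta$,*

$$\mathbb P\big(\epsilon_{RT}(\tau)\ge4^{-N},\ \mathrm{dist}(V,\mathcal K)\le C2^{-NH/2}\big)\ge c_1\eta N.$$

*Proof.* The constants are chosen in the order $c_2,\theta,L',L,j,\Lambda,c_1$, and then $\tau$ is taken large. Use the construction (4) with $q=m+j$. Write $r=r_n$ and $\ell=r/M$, so that $\ell^H=\eta r^H$.

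*Step 1: the new valley is usually wide.* Let $\mathcal K'$ consist of the members of $\mathcal K$ that are $\Lambda$-regular above $r_N$. For small $c_1$, (3) gives $\mathbb P(\mathcal K')\ge\mathbb P(\mathcal K)/2$. By Lemma 3, the admissible pairs with $V\in\mathcal K'$ have total mass at least $L\eta N\,\mathbb P(\mathcal K)/10$, summed over $n$.

Discard the pairs for which $\kappa_{n+m}(V_\delta)>L'$. Every admissible $V_\delta$ has $D(r_n)<3L\eta r_n^H$, because the old minimum is now a rival. The weight $W=1\{\kappa_{n+m}>L'\}$ has $b=0$ in Lemma 2. By Lemmas 3, 2 and 1, the discarded mass is at most

$$\frac{3C_0L\eta}{L'}\sum_n\mathbb E\big[\kappa_{n+m}|X_n|\big]\le\frac{CC_0L\eta N}{L'}.$$

Choose $L'$, independently of $L$, so that at least half of the mass remains. For the remaining pairs, the minimizer $y$ of $V_\delta$ lies in the pit, and

$$V_\delta-v\le L'\ell^H\quad\text{on }B(y,\ell).\tag{8}$$

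*Step 2: a narrow hole restores the old minimum.* Set

$$V'=V_\delta-3L\ell^H\varphi\Big(\frac{\cdot-z_{n+q}}{2^{-j}\ell}\Big).$$

Primes on $\omega,D,h$ will refer to $V'$. Its minimizer is $x_*$ again, and

$$L\ell^H\le v-V'_*\le2L\ell^H.\tag{9}$$

Also, $[V']$ is bounded and $\|V'-V\|_\infty\le Cr^H$.

Tameness bounds $|X_{n+q}|$, and $V'$ determines both $z_n$ and $z_{n+q}$. The proof of Lemma 3 therefore gives $\nu_n(V'\in\mathcal A)\le C\,\mathbb P(\mathcal A)$ for every event $\mathcal A$.

Take $\Lambda=(3L+3)\Lambda_0$. For $\rho\ge8r$ we have $D'(\rho)\ge D(\rho)>2L\eta\rho^H$, whereas $D'(r)\le2L\eta r^H$. A given landscape can satisfy these two conditions for at most three values of $n$. Hence any event containing all the landscapes $V'$ has probability at least $c\eta N$.

It remains to prove $\epsilon_{RT}\ge4^{-N}$ for each $V'$.

*Step 3: the gap at early times.* For $s\ge\ell$,

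$$\omega'(s)\le\omega(s)+3L\ell^H+r^H1\{s>r/2\}\le(3L+3)\,\omega(s).$$

So $V'$ is $\Lambda_0$-regular above $8r$. Moreover $\omega'(16r)\le(16L_0+2)r^H$. This gives $h'(8r)^2/A^2\le C_3\ell^{2+H}$, where $C_3$ depends only on $L_0$. By (6), the gap is at least $\tau^{-a/6}$ for $\Gamma\ge C_3\ell^{2+H}$.

*Step 4: the gap while tunneling shuts off.* Put $\Gamma_2=c_2\ell^{2+H}$. Since $A\asymp\ln\tau$, we can fix $c_2\le1$ so that $\Gamma_2\le r^{2+H}/(C_2\ln\tau)^2$.

For $\Gamma_2\le\Gamma\le C_3\ell^{2+H}$, we check Lemma 5 with

$$W=V'-v,\qquad B=B(y_0,\theta r),\qquad E=L\ell^H/2,\qquad A'=A.$$

Write $z=z_{n+q}$. We have $W\ge L\ell^H1_{\mathbb T\setminus B}-3L\ell^H1_{B(z,2^{-j}\ell)}$. The one-dimensional Sobolev inequality, applied along one coordinate, gives

$$\int_{B(z,2^{-j}\ell)}|u|^2\le C2^{-j}\int_{B(z,\ell)}\big(\ell^2|\nabla u|^2+|u|^2\big).$$

The cube $B(z,\ell)$ is disjoint from $B$. So condition 1 holds when $j$ is large in terms of $L$ and $c_2$.

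By (8), a trial function on $B(y,\ell)$ gives $\lambda_0\le(CC_3+L')\ell^H$. Condition 2 follows on taking $L=80(CC_3+L')$.

On $B(y_0,2\theta r)$ we have $|W-\lambda_0|\le CL_0r^H$. Since $A^2\Gamma\ge c_2r^{2+H}$, condition 3 holds when $\theta^2\le c_2/(CL_0)$.

Thus the gap is at least $\tau^{-a/6}$ in this range too. At $\Gamma_2$ the ground state has mass at least $39/40$ in $B$, and by Lemma 6 the actual state is within $\tau^{-a/3}$ of it.

*Step 5: no return.* Measured from $V'_*$, this ground state has energy at most $3L\eta r^H$. Also $\zeta(\Gamma_2)/r^H\le C\eta\sqrt N\le C\sqrt\eta$, and $V'-V'_*\ge r^H$ on $\Sigma$. Lemma 7 gives $\langle\chi\rangle_\tau\ge1/2$.

On the support of $\chi$ we have $V'\ge v$. By (9), $\epsilon_{RT}\ge\ell^H/2\ge4^{-N}$. ∎

Taking $\mathcal K=\{[V]\le C\}$ proves the lower bound in Theorem 1(a).

Suppose that Theorem 1(c) fails. Then, for some $j_0$, the event

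$$\big\{\epsilon_{RT}(\tau_j)<\exp[-(\ln\tau_j)^\beta]\ \text{ for all }j\ge j_0\big\}$$

has positive probability. It therefore contains a set $\mathcal K$ as in Proposition 8. Take $\tau=\tau_j$ and $N=\lfloor c/\eta\rfloor$, with $c\le c_1$ so small that $4^{-N}\ge\exp[-(\ln\tau)^\beta]$.

The event in the proposition is then disjoint from $\mathcal K$, and its probability stays bounded below. But it lies in a neighborhood of the closed set $\mathcal K$ that shrinks to $\mathcal K$, so its probability tends to zero. This contradiction completes the proof of Theorem 1. ∎

### C. Real versus imaginary time

IT evolution can amplify an exponentially small amplitude at the true minimum. This is why the trap does not hold it.

*Proof of Theorem 3.* The IT solution is positive. Its normalized energy $E(t)$ satisfies

$$\dot E=\dot\Gamma\,\frac{\|\nabla\psi\|^2}{\|\psi\|^2}-2\,\mathrm{Var}_\psi\mathcal H\le0,\qquad\frac d{dt}\ln\|\psi\|=-E.$$

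Put $g=\tau^{-a/3}$. Choose $t_0<t_1$ with $\Gamma(t_0)=g$ and $\Gamma(t_1)=\tau^{-a}$. By (1), $t_0\ge1$ and $t_1-t_0\ge\tau^{2a/3}/2$.

Compare $\psi$ with the free heat flow on $[t_0-1,t_0]$, where the diffusivity is at least $g$. This gives $\min\psi(t_0)\ge e^{-C/g}\|\psi(t_0)\|$.

Let $u_0$ be the lowest Dirichlet eigenfunction of the Laplacian on $B(x_*,g^{1/4})$, scaled to have maximum $1$. By the comparison principle,

$$\psi(t_1)\ge e^{-C/g}\|\psi(t_0)\|\,u_0\,\exp\big[-(t_1-t_0)\big(Cg^{1/2}+\omega(g^{1/4})\big)\big].$$

Take norms and logarithms, and use the monotonicity of $E$:

$$\epsilon_{IT}\le E(t_1)\le\frac{C}{g(t_1-t_0)}+Cg^{1/2}+\omega(g^{1/4})\le\tau^{-c}.\qquad∎$$

## V. Fokker–Planck annealing

In this section $m$ is the least integer with $\eta\le(\ln\tau)^{-1/2}$. For a probability density $P$, define the free energy

$$\mathcal F=\int UP+T\int P\ln P.$$

Both terms are nonnegative, since $\mathbb T$ has volume one. In particular, $\mathcal F$ does not increase when $T$ is lowered. At fixed $T$,

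$$\dot{\mathcal F}=-\int|\mathbf j|^2/P,\qquad\mathbf j=-Te^{-U/T}\nabla(e^{U/T}P).\tag{10}$$

### A. Geometric cooling

Let $N=\lfloor1/(\eta m^2)\rfloor$. By (3) and Borel–Cantelli, almost surely $V$ is $1$-regular above $r_N$ for large $\tau$. Put $R=\eta\ln\tau/8$, so that $N=o(R)$.

Consider a stage with temperature $T\ge\omega(r_N)$. Integrating over $B(x_*,r_N^2)$ shows that $Z_{2T}\ge Z_T\ge e^{-CN}$.

Define $\rho\ge r_N$ by $\omega(\rho)=T\ln\tau/4$. Regularity gives $D(\rho)/T\ge2R$, and hence $\pi_T(\mathbb T\setminus B(x_*,\rho))\le e^{-R}$. Inside the cube, $\pi_T$ varies by a factor at most $\tau^{1/4}$. The Poincaré inequality on the cube therefore yields, for $0\le u\le K$,

$$\mathrm{Var}_{\pi_T}u\le C\tau^{1/4}\int|\nabla u|^2\pi_T+K^2e^{-R}.$$

This is a weak Poincaré inequality in the sense of Ref. [19]. The semigroup preserves $0\le u\le K$ and decreases the variance at rate $2T\int|\nabla u|^2\pi_T$. Since $T\ge\tau^{-o(1)}$, the variance after time $\tau/J$ is at most $2K^2e^{-R}$.

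Suppose the stage starts from $\pi_{2T}$, so that $u=\pi_{2T}/\pi_T\le e^{U/2T}$. Truncating $u$ at $K=e^{R/4}$ removes mass at most $e^{CN-R/4}$. The stage therefore ends within $e^{-R/5}$ of $\pi_T$ in $L^1$. The evolution is an $L^1$ contraction, so these errors add over the stages.

Let $T_f$ be the last temperature that is at least $\omega(r_N)$. It is reached after at most $CN<J$ stages, so $T_f<2\omega(r_N)$. The density $\pi_{T_f}$ has free energy $-T_f\ln Z_{T_f}\le CN\omega(r_N)$. This bounds its potential energy under all later cooling. Thus

$$\epsilon_{CA}\le CN\omega(r_N)+\|U\|_\infty Je^{-R/5}\le2^{-NH/2},$$

which is the upper bound in Theorem 2.

### B. No cooling schedule has a better exponent

Now let $N=\lceil m^3/\eta\rceil$. By Lemma 4 and Borel–Cantelli, almost surely for large $\tau$ there is a double well at some scale $r=r_n$, $N/2\le n\le N$.

Replace $\chi$ by $1-\chi$ if necessary, so that $\chi=1$ on the side with the higher minimum. Then $U\ge\Delta$ on the support of $\chi$. Let $y$ be a point on that side with $U(y)=\Delta$, and set

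$$T_1=\frac{r^H}{8\ln\tau},\qquad G=B(y,T_1^{2/H}),\qquad\mu=|G|\,e^{-\Delta/T_1-1}.$$

On $G$ we have $U\le\Delta+T_1<r^H/2$. So $G$ misses the shell, and $\chi=1$ on $G$. Moreover,

$$\ln(1/\mu)\le C(N+\eta\ln\tau)\le CN=o(\ln\tau).$$

Fix any cooling schedule. Let $t_1$ be the time at which it first falls below $T_1$, or $t_1=\tau$ if it never does.

*The false valley is populated at time $t_1$.* The inequality $P\ge e^{-U/T}$ holds initially. It is preserved by the evolution at fixed $T$, and also when $T$ is lowered. Hence $P(t_1)\ge e^{-U/T_1}\ge\mu Q(t_1)$, where $Q(t_1)=1_G/|G|$. Let $Q(t)$ be the evolution of this probability density. By positivity, $P(t)\ge\mu Q(t)$ for $t\ge t_1$.

*The shell stays almost empty.* For $T<T_1$ put $p=(1-T/T_1)^{-1}$. Then

$$\big\|Qe^{U/T_1}\big\|_p^p=\int\big(Qe^{U/T}\big)^pe^{-U/T},$$

and the right side does not increase at fixed $T$. Lowering $T$ lowers $p$, which cannot increase the norm on a space of volume one. Consequently $\int Qe^{U/T_1}\le1/\mu$ at all times. Since $U\ge4T_1\ln\tau$ on the shell,

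$$\int_\Sigma Q\le\tau^{-4}/\mu\le\tau^{-3}.$$

*Little mass crosses the shell.* The free energy of $Q$ starts below $1$. By (10) and Cauchy–Schwarz,

$$\Big|\int\chi Q(\tau)-1\Big|\le\Big(\iint|\mathbf j|^2/Q\Big)^{1/2}\Big(\iint|\nabla\chi|^2Q\Big)^{1/2}\le\frac C{r\tau}\le\frac12.$$

Therefore $\epsilon_{CA}\ge\mu\Delta/2\ge e^{-CN}$, uniformly over cooling schedules. This completes the proof of Theorem 2. ∎

## VI. Summary and conclusions

On Gaussian self-affine landscapes, the roughness decides which annealing method has the better convergence exponent. Thermal activation responds to the ratio of splitting to barrier height, and gives the exponent $1/2$ for every $H$. Tunneling responds to barrier width as well, and gives $2H/(2+H)$. The two are equal at $H=2/3$. On the Brownian landscape, for example, slow real-time QA has exponent $2/5$, below the thermal value. Imaginary-time evolution obeys a power-law bound throughout, so it does not predict the real-time rate.

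The results have several limits.

- The real-time lower bound is proved with probability bounded below at each large $\tau$, and almost surely infinitely often. We have not proved a matching lower bound at every large $\tau$.
- That bound does not cover abrupt quantum schedules, or quantum schedules tuned to the landscape.
- The comparison at $H=2/3$ is left undecided.
- We have studied the mean energy of one run. Keeping the best of many runs is a different problem.

## Appendix A: The landscape seen from its minimum

*Proof of Lemma 1.* The sequence $z_0,\dots,z_N$ is determined by $z_N$, so it takes $2^{d(N+3)}$ values. For each fixed sequence, define the seminorm

$$p(g)^2=\sum_{n=0}^N\Big[r_n^{-2H}\big(\mathrm{osc}_{B(z_n,2r_n)}g\big)^2+\langle f_n,g\rangle_*^2\Big].$$

Then $S_N\le2(N+1)+2\max p(V)^2$, where the maximum is over these sequences.

Split $g=\sum_{j\ge0}g^{(j)}$ into frequency blocks $2^j\le|k|<2^{j+1}$, and put $a_j=\|g^{(j)}\|_*$. Cauchy–Schwarz gives

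$$\|g^{(j)}\|_\infty\le C2^{-jH}a_j,\qquad\|\nabla g^{(j)}\|_\infty\le C2^{j(1-H)}a_j.$$

The Fourier coefficients of $f_n$ have modulus $r_n^{H+d}|\hat f(r_nk)|$. Hence $\|f_n^{(j)}\|_*\le C_f2^{-H|n-j|}$, and in particular $\|f_n\|_*\le C_f$.

It follows that both $r_n^{-H}\mathrm{osc}_{B(z_n,2r_n)}g$ and $|\langle f_n,g\rangle_*|$ are at most

$$C_f\sum_j2^{-\min(H,1-H)|n-j|}a_j.$$

Young's inequality gives $p(g)\le C_f\|g\|_*$, uniformly in $N$. Dudley's bound gives $\mathbb Ep(V)^2\le C_fN$. The Borell–TIS inequality [16] now yields

$$\mathbb P\big(p(V)>C_f\sqrt N+t\big)\le e^{-t^2/C_f}.$$

A union bound over the sequences proves both claims about $S_N$. ∎

## Appendix B: Gap, adiabaticity and confinement

### 1. Proof of Lemma 5

The mass bound follows at once from conditions 1 and 2. If $\lambda_1>E/20$, the gap bound is also immediate. Otherwise, every unit vector in the span of the two lowest eigenfunctions $\Phi_0>0$ and $\Phi_1$ has mass at least $19/20$ in $B$.

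Put $f=\Phi_1/\Phi_0$, and let $\bar f$ be its Lebesgue average over $B$. We use the Poincaré inequality on $B$ and the identity $\lambda_1-\lambda_0=\Gamma\int|\nabla f|^2\Phi_0^2$. They give

$$\frac{19}{20}\le\int_B(f-\bar f)^2\Phi_0^2\le C\rho^2\Big(\frac{\sup_B\Phi_0}{\inf_B\Phi_0}\Big)^2\,\frac{\lambda_1-\lambda_0}{\Gamma}.$$

By condition 3, $|\nabla^2\Phi_0|\le(A'/\rho)^2\Phi_0$ on $B(z,2\rho)$. Harnack's inequality [20] bounds the ratio of the values of $\Phi_0$ by $C$ on each cube of radius $c\rho/A'$ centered in $B$. A chain of $CA'$ such cubes gives $\sup_B\Phi_0\le e^{CA'}\inf_B\Phi_0$. ∎

### 2. Proof of Lemma 6

This is Kato's adiabatic argument [21]. Let $\Phi$ be the positive normalized ground state, and let $g=\tau^{-a/6}$. Put $\xi=(\mathcal H-\lambda_0)^{-1}\partial_\Gamma\Phi$, with the inverse taken on $\Phi^\perp$.

The vector $\Phi$ is also the ground state of $-\nabla^2+U/\Gamma$. The reduced resolvent $S$ of this operator has norm at most $\Gamma/g$. Bounded perturbation theory gives $\xi=\Gamma^{-3}S^2U\Phi$ and

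$$\|\xi\|+\|\partial_\Gamma\xi\|\le C(1+\|U\|_\infty)^2\,\Gamma^{-2}g^{-3}.$$

Direct substitution shows that

$$(i\partial_t-\mathcal H)\Big[e^{-i\int\lambda_0}\big(\Phi+i\dot\Gamma\xi\big)\Big]=-e^{-i\int\lambda_0}\,\frac d{dt}\big(\dot\Gamma\xi\big).$$

By Duhamel's formula and (1), the total error is at most $C(\ln\tau)^2\,\tau^{-a+a/10+a/2}\le\tau^{-a/3}$. ∎

### 3. Proof of Lemma 7

Write $b=r^H$. Choose $f\in C_c^\infty(-1,1/2)$ with $0\le f\le1$ and $f=1$ on $[0,1/4]$. Put $F=f(\mathcal H/b)$ and $O=F\chi F$. By (5) and Markov's inequality, for $t_2\le t<\tau$,

$$|\langle O\rangle-\langle\chi\rangle|\le2\|(1-F)\psi\|\le4\sqrt{E/b}.$$

It therefore suffices to integrate the two terms in

$$\frac d{dt}\langle O\rangle=i\langle[\mathcal H,O]\rangle+\dot\Gamma\,\langle\partial_\Gamma O\rangle.$$

*The commutator.* Let $\sigma=r\sqrt{b/\Gamma}$, so that $\sigma\ge C_2\ln\tau$. Let $\Phi$ be a normalized eigenfunction with eigenvalue $\lambda\le b/2$. Set $\Theta=\frac12\sqrt{b/\Gamma}\,\mathrm{dist}(x,\mathbb T\setminus\Sigma)$. Agmon's identity [22] gives

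$$\int\big(U-\lambda-\Gamma|\nabla\Theta|^2\big)e^{2\Theta}|\Phi|^2\le0,$$

and hence $\int_\Sigma e^{2\Theta}|\Phi|^2\le2$. So $\Phi$ has norm at most $Ce^{-c\sigma}$ on the support of $\nabla\chi$.

There are at most $C(\sigma/r)^d$ such eigenfunctions, and $\Gamma\|\nabla F\psi\|^2\le b$. For large $C_2$, it follows that

$$|\langle[\mathcal H,O]\rangle|\le2\Gamma\,\|\nabla F\psi\|\,\|(\nabla\chi)F\psi\|\le C(\sigma\tau)^{d/2}e^{-c\sigma}\le\tau^{-2}.$$

*The derivative in $\Gamma$.* Let $U_l$ be a mollification of $U$ at the scale $l=\Gamma^{1/(2+H)}\le r$. With $\zeta=\zeta(\Gamma)\le Cb$, we have

$$\|U-U_l\|_\infty\le\zeta,\qquad\|\nabla U_l\|_\infty\le\zeta/l,\qquad\Gamma/l^2\le\zeta.$$

Define the norm $\|u\|_\Gamma^2=\Gamma\|\nabla u\|^2+\zeta\|u\|^2$.

For a unit vector $u$, let $k(s)=\Gamma\|\nabla e^{-is\mathcal H}u\|^2$. Along this flow the total energy is conserved, and $|d\langle U_l\rangle/ds|\le2\zeta^{3/2}\sqrt{k}$. Therefore

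$$\sqrt{k(s)}\le\sqrt{k(0)+2\zeta}+\zeta^{3/2}|s|,$$

and so $\|e^{-is\mathcal H}u\|_\Gamma\le C(1+\zeta|s|)\|u\|_\Gamma$.

Write $F=\int\hat f(s)e^{is\mathcal H/b}\,ds$, with $\hat f$ rapidly decreasing. The last estimate shows that $F$ is bounded in $\|\cdot\|_\Gamma$. Differentiating by Duhamel's formula, with $\partial_\Gamma\mathcal H=-\nabla^2$, also gives

$$|\langle u,(\partial_\Gamma F)u'\rangle|\le\frac C{b\Gamma}\|u\|_\Gamma\|u'\|_\Gamma.$$

Multiplication by $\chi$ is bounded in the same norm, because $\Gamma/r^2\le\zeta$. Consequently

$$|\langle\partial_\Gamma O\rangle|\le\frac Cb\Big(\|\nabla\psi\|^2+\frac{\zeta(\Gamma)}\Gamma\Big).$$

By (5), $\int|\dot\Gamma|\,\|\nabla\psi\|^2dt\le E$. Also $\int_0^{\Gamma_2}\zeta\,d\Gamma/\Gamma\le C\zeta(\Gamma_2)$. This term therefore contributes at most $C(E+\zeta(\Gamma_2))/b$. The lemma is trivial if $E+\zeta(\Gamma_2)>b$, and otherwise follows on letting $t\to\tau$. ∎
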